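\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,fullpage}
\setlist[itemize]{leftmargin=*,itemsep=0pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}

\newcommand{\adm}{\mathrm{adm}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\stb}{\mathrm{stb}}
\newcommand{\prf}{\mathrm{prf}}
\newcommand{\sem}{\mathrm{sem}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\W}[1]{\textup{W[#1]}}
\newcommand{\EA}{\exists^k\forall^*}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Sm}{\textsc{Small}}
\newcommand{\Rep}{\textsc{Repair}}
\newcommand{\Adj}{\textsc{Adjust}}
\newcommand{\Cen}{\textsc{Center}}

\title{Completeness Results for Repairing, Adjusting, and Aggregating\\
Extensions in Abstract Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

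\begin{document}
\maketitle

\begin{abstract}
\noindent The problems \Rep, \Adj, and \Cen\ of Kim, Ordyniak, and Szeider ask
for an extension of an argumentation framework that is close to one or two given
sets of arguments. With the distance as parameter, they are known to be
\W1-hard. We determine their exact complexity for five semantics, and we study
how it depends on the underlying graph of the framework.
\begin{itemize}
\item For the admissible and stable semantics, the problems are \W2-complete on
every subgraph-closed class that contains all bicliques. They are \W1-complete
on every other subgraph-closed class that is not nowhere dense.
\item For the complete semantics, \Rep\ and \Adj\ are \W3-complete on a
subgraph-closed class that contains all bicliques. Otherwise they are
\W2-complete if the class contains all $1$-subdivided bicliques, and
\W1-complete if it does not and is not nowhere dense. The same holds for \Cen,
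except in the middle case, where both \W1- and \W2-completeness occur.
\item For the preferred and semi-stable semantics, the problems are
$\EA$-complete, even on planar frameworks of maximum degree $3$ (self-attacks
allowed).
\end{itemize}
For the first three semantics, nowhere dense classes are tractable by a known
meta-theorem, and we add a single-exponential algorithm for frameworks of bounded
in-degree.
\end{abstract}

\section{Introduction}

In Dung's model of argumentation~\cite{Dung}, a debate is a directed graph of
arguments and attacks, and a semantics singles out the tenable sets of arguments,
called extensions. When the debate or the position of a participant changes, one
wants a new extension that is close to the old one. Minimal change and distances
in argumentation were studied, among others, by Baumann~\cite{Baumann} and Booth
et al.~\cite{Booth}.

Kim, Ordyniak, and Szeider~\cite{KOS} formalized three such tasks, \Rep, \Adj,
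and \Cen, and took the distance as the parameter. They showed that these problems
and an auxiliary problem \Sm\ are \W1-hard. On frameworks of bounded degree they
obtained fixed-parameter tractability for the admissible, complete, and stable
semantics. For the preferred and semi-stable semantics they proved
para-coNP-hardness at maximum degree~$5$. They gave no matching upper bounds, and
we know of no later completeness result for these problems. Recently, Fichte et
al.~\cite{Fichte} classified problems about pairs of extensions at a prescribed
distance in terms of classical complexity.

The algorithms of~\cite{KOS} rest on first-order model checking. They therefore
extend to nowhere dense classes by the theorem of Grohe, Kreutzer, and
Siebertz~\cite{GKS}. Model checking has since been solved on all monadically
dependent graph classes~\cite{DMT}, but a subgraph-closed class of this kind is
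nowhere dense~\cite{Adler}. On all other subgraph-closed classes model checking
is hard~\cite{DKT}. This does not decide the status of an individual problem:
\textsc{Dominating Set}, for example, is tractable as soon as one biclique is
excluded~\cite{PRS}.

\paragraph{New Contribution}
For a subgraph-closed class $\C$, let $\delta(\C)$ be the least $r$ such that
$\C$ contains the $r$-subdivision of every biclique, and let $\delta(\C)=\infty$
if there is no such $r$. The class of all graphs has $\delta=0$, and classes of
bounded degree have $\delta=\infty$.
\begin{itemize}
\item For the admissible, complete, and stable semantics, $\delta(\C)$ determines
the complexity of the three problems as shown in Figure~\ref{fig}. There is one
exception, marked in the figure, where classes with the same value of $\delta$
give completeness for different levels. The lower bounds need no self-attacks.

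For instance, on frameworks of girth at least $g$, repairing a complete extension
is \W3-complete for $g\le4$, \W2-complete for $5\le g\le8$, and \W1-complete for
every fixed $g\ge9$. Few natural \W3-complete problems are known; see~\cite{BFS}
for one from database theory.

\item For the preferred and semi-stable semantics, the three problems are
complete for the class $\EA$ of de Haan and Szeider~\cite{dHS}, which contains
both para-coNP and \W{P}. This holds on planar frameworks of maximum degree~$3$,
with self-attacks allowed as in~\cite{KOS}. It yields a dichotomy for the classes
closed under topological minors.

\item For the admissible, complete, and stable semantics, the problems can be
solved in time $(d+1)^{O(k)}n^{O(1)}$ if each of the $n$ arguments has at most
$d$ attackers, where $k$ is the parameter. For $d\ge2$ this case is outside the
scope of the meta-theorems above.
\end{itemize}
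On unrestricted frameworks, \Sm\ has the same complexity as the other three
problems.

\begin{figure}[t]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
$\sigma$ & $\delta=0$ & $\delta=1$ & $2\le\delta<\infty$ & $\delta=\infty$\\
\midrule
$\adm$ & \W2-complete & \W1-complete & \W1-complete & FPT\\
$\stb$ & \W2-complete & \W1-complete & \W1-complete & FPT\\
$\com$ & \W3-complete & \W2-complete$^\dagger$ & \W1-complete & FPT\\
\bottomrule
\end{tabular}
\caption{\Rep, \Adj, and \Cen\ on a subgraph-closed class of underlying graphs.
The last column follows from~\cite{KOS,GKS}; it is meant non-uniformly unless the
class is effectively nowhere dense. $^\dagger$For \Rep\ and \Adj. Here \Cen\ is
\W1-hard and in \W2, and each bound is attained by some class.}
\label{fig}
\end{figure}

\section{Preliminaries}

An \emph{argumentation framework} (AF) is a finite directed graph $F=(X,A)$,
possibly with loops. We write $x\to y$ and say that $x$ \emph{attacks} $y$ if
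$(x,y)\in A$, and we write $x\leftrightarrow y$ for a mutual attack. The set of
attackers of $x$ is $N(x)$. A set $E$ attacks $x$ if it meets $N(x)$, and it
\emph{defends} $x$ if it attacks every member of $N(x)$. The set $E^+$ consists
of $E$ and the arguments it attacks. We put $\dist(E,E')=|E\sd E'|$.

A set is \emph{conflict-free} if it attacks none of its members. A conflict-free
set $E$ is
\begin{itemize}
\item \emph{admissible} ($\adm$) if it defends all its members;
\item \emph{complete} ($\com$) if it defends exactly its members;
\item \emph{stable} ($\stb$) if $E^+=X$;
\item \emph{preferred} ($\prf$) if it is an inclusion-maximal admissible set;
\item \emph{semi-stable} ($\sem$) if it is admissible and no admissible $T$ has
$E^+\subsetneq T^+$.
\end{itemize}
These sets are the \emph{$\sigma$-extensions} for the respective semantics
$\sigma$. Each of the properties stable, semi-stable, preferred, complete,
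admissible implies the next. We often use the following fact.
\begin{itemize}[leftmargin=2.5em]
\item[($*$)] Let $y\to a\to x$ and $N(a)\subseteq\{y,a\}$. Then every admissible
set that contains $x$ contains $y$.
\end{itemize}

\paragraph{Graph Classes}
The \emph{underlying graph} of an AF is the simple graph obtained by forgetting
directions and loops. Degree, girth, and planarity refer to this graph. A problem
\emph{on} a class $\C$ is its restriction to inputs whose underlying graph is
promised to be in $\C$.

The \emph{$r$-subdivision} of a graph replaces each edge by a path of length
$r+1$. A subgraph-closed class with $\delta(\C)=r<\infty$ contains the
$r$-subdivision of every bipartite graph. It has $\delta(\C)=\infty$ exactly if
it is nowhere dense~\cite{NO}.

Take a multigraph, replace each edge by a path and each loop by a cycle, all of
lengths that are positive multiples of $L$, and pass to a subgraph. We call the
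result \emph{$L$-spaced}. A $4(r+1)$-spaced graph is a subgraph of the
$r$-subdivision of a simple bipartite graph. Hence it belongs to every
subgraph-closed class with $\delta(\C)=r$.

\paragraph{Parameterized Complexity}
Hardness is with respect to many-one fpt-reductions. We use the following hard
problems, all with parameter $k$; see~\cite{DF,FG}.
\begin{itemize}
\item \textsc{Multicolored Clique} asks for a $k$-clique in a properly
$k$-colored graph. It is \W1-hard, also for even $k$~\cite{KOS}.
\item \textsc{Hitting Set} asks for at most $k$ elements of a set $V$ that meet
every member of a family $\mathcal H$ of nonempty subsets of $V$. It is \W2-hard,
as is the existence of an independent dominating set of size at most $k$.
\item It is \W3-hard to decide whether a conjunction of disjunctions of
conjunctions of negated variables has a satisfying assignment with exactly $k$
true variables.
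\end{itemize}
The class $\EA$~\cite{dHS} consists of the problems that reduce to the following
one. Given $k$ and a Boolean circuit $\psi$ on disjoint sets of variables
$Y_1,Y_2$, is there a $k$-element set $\beta\subseteq Y_1$ such that $\psi$
accepts every assignment whose true variables in $Y_1$ are exactly those of
$\beta$? We call such a set $\beta$ a \emph{witness}.

For upper bounds we use two known results. A \emph{$\Sigma_{i,u}$-sentence} is a
prenex first-order sentence with $i$ alternating blocks of quantifiers, of which
the first is existential and the others have length at most $u$.

\begin{proposition}[\cite{FG}]\label{p:fo}
For fixed $i\ge2$ and $u\ge1$, deciding whether a finite relational structure
satisfies a $\Sigma_{i,u}$-sentence, parameterized by the sentence, is in
\W{$i$}. The vocabulary may be part of the input.
\end{proposition}

\begin{proposition}[\cite{CFG}]\label{p:ram}
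Suppose that a problem is decided by a nondeterministic random access machine
whose running time, addresses, and numbers are bounded by $f(k)n^{O(1)}$, and
which guesses numbers only during its last $f(k)$ steps, where $f$ is computable.
Then the problem is in \W1.
\end{proposition}

\section{Problems for Dynamic Argumentation}

We recall the problems of~\cite{KOS}. Every instance contains an AF $F=(X,A)$,
and the parameter is always $k$.
\begin{quote}
$\sigma$-\Sm\\
\emph{Instance:} $F$ and $k$.\\
\emph{Question:} Does $F$ have a $\sigma$-extension $E$ with $1\le|E|\le k$?
\end{quote}
\begin{quote}
$\sigma$-\Rep\\
\emph{Instance:} $F$, a set $S\subseteq X$, and $k$.\\
\emph{Question:} Does $F$ have a $\sigma$-extension $E\ne\emptyset$ with
$\dist(E,S)\le k$?
\end{quote}
\begin{quote}
$\sigma$-\Adj\\
\emph{Instance:} $F$, a $\sigma$-extension $E_0$, an argument $t$, and $k$.\\
\emph{Question:} Does $F$ have a $\sigma$-extension $E$ with $t\in E\sd E_0$ and
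$\dist(E,E_0)\le k$?
\end{quote}
\begin{quote}
$\sigma$-\Cen\\
\emph{Instance:} $F$ and $\sigma$-extensions $E_1,E_2$, where
$k=\dist(E_1,E_2)$.\\
\emph{Question:} Does $F$ have a \emph{center}, that is, a $\sigma$-extension at
distance less than $k$ from both $E_1$ and $E_2$?
\end{quote}
The yes-instances produced by our reductions have nonempty solutions. So the
lower bounds also hold if $E\neq\emptyset$ is required in the last two problems.

\section{Hardness Results}

We begin with the three semantics that involve no maximality condition.

\begin{theorem}\label{t:hard}
Let $\C$ be closed under subgraphs and $\sigma\in\{\adm,\com,\stb\}$. On $\C$,
even without self-attacks, $\sigma$-\Rep, $\sigma$-\Adj, and $\sigma$-\Cen\ are
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item \W1-hard if $\delta(\C)<\infty$;
\item \W2-hard if $\delta(\C)=0$, or if $\delta(\C)=1$ and $\sigma=\com$;
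\item \W3-hard if $\delta(\C)=0$ and $\sigma=\com$.
\end{enumerate}
On unrestricted AFs, $\sigma$-\Sm\ is \W2-hard, and $\com$-\Sm\ is \W3-hard.
\end{theorem}

The proof consists of six lemmas. The first lets us concentrate on \Adj.

\begin{lemma}\label{l:transfer}
Let $\sigma\in\{\adm,\com,\stb\}$, let $I=(F,E_0,t,k)$ be an instance of
$\sigma$-\Adj\ with $t\notin E_0$ and $k\ge1$, and let $M\ge2k+2$ be even.
Instances of $\sigma$-\Rep\ and $\sigma$-\Cen\ that are equivalent to $I$ and
have parameter $O(M)$ can be obtained by adding a new argument $c_0$, the attack
$t\to c_0$, and the following new arguments:
\begin{itemize}
\item for \Rep, a path starting at $c_0$;
\item for $\adm$-\Cen, a cycle of length $4(k+1)$ through $c_0$;
\item for $\com$-\Cen\ and $\stb$-\Cen, a path starting at $c_0$, and a cycle of
length $M$ joined to $c_0$ by a second path of length $M$.
\end{itemize}
\end{lemma}

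\begin{proof}
No new argument will attack an argument of $X$. Hence, for each
$\sigma$-extension $E'$ of the new AF, the set $E'\cap X$ is a $\sigma$-extension
of $F$. Put $m=\dist(E'\cap X,E_0)$. Then $E'\cap X$ solves $I$ if $t\in E'$ and
$m\le k$. Note also that a center cannot agree with $E_1$, or with $E_2$, on all
of $E_1\sd E_2$.

\emph{Repair.} Add $c_0\to c_1\to\dots\to c_{2k+1}$. Let $D$ consist of the $k+1$
arguments $c_i$ with odd $i$, let $S=E_0\cup D$, and keep $k$. If $E$ solves $I$,
then $E\cup D$ is a solution. Conversely, a solution $E'$ has $m\le k$ and meets
$D$, so it contains $t$ by~($*$).

\emph{Center for $\adm$.} Add the cycle $c_0\to c_1\to\dots\to c_{4k+3}\to c_0$.
Let $D$ consist of its $2k+2$ arguments of odd index. The sets $E_1=E_0$ and
$E_2=E_0\cup D$ are admissible. If $E$ solves $I$, then
$E\cup\{c_1,c_3,\dots,c_{2k+1}\}$ is admissible and within distance $2k+1$ of
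both. Conversely, let $E'$ be a center. If $t\notin E'$, then $c_i\in E'$ implies
$c_{i-2}\in E'$ all around the cycle. Then $E'$ contains all or none of $D$,
which is impossible. So $t\in E'$. Moreover,
$2m+|D|\le\dist(E',E_1)+\dist(E',E_2)\le2|D|-2$, which gives $m\le k$.

\emph{Center for $\com$ and $\stb$.} Add
\[
g_0\to\dots\to g_{M-1}\to g_0,\qquad g_0\to p_1\to\dots\to p_{M-1}\to c_0,\qquad
c_0\to\dots\to c_\ell,
\]
where $\ell=2k+1$ for $\com$ and $\ell=k$ for $\stb$. Let $H$ consist of all
$g_i$ and $p_i$, and $T$ of all $c_i$. Let $H_0,T_0$ be their members of even
index and $H_1,T_1$ those of odd index.

A complete extension $E'$ has $E'\cap H\in\{\emptyset,H_0,H_1\}$. If $t\in E'$ or
$E'\cap H=H_1$, then $E'$ attacks $c_0$, and $E'\cap T=T_1$. Otherwise $E'$
avoids $H_1\cup T_1$, and if it is stable, it contains $H_0\cup T_0$.

Let $E_2=E_0\cup H_1\cup T_1$. Let $E_1=E_0$ for $\com$ and
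$E_1=E_0\cup H_0\cup T_0$ for $\stb$. Both are $\sigma$-extensions. Their
difference $D=E_1\sd E_2$ has $k+1$ arguments in $T$ and $h\ge k+1$ arguments in
$H$. If $E$ solves $I$, then $E\cup(E_1\cap H)\cup T_1$ is a $\sigma$-extension.
Its distances from $E_1$ and $E_2$ are at most $2k+1$ and $k+h$, so it is a
center. Conversely, by the preceding paragraph a center $E'$ has
$E'\cap H\ne H_1$ and $t\in E'$. It differs from $E_2$ on all of $D\cap H$. Thus
$m+h<h+k+1$, that is, $m\le k$.
\end{proof}

The next reduction selects edges and pays once for each of their endpoints, a
standard device in reductions from \textsc{Clique}. The use of subdivisions to
reach every class with finite $\delta$ follows~\cite{DKT}.

\begin{lemma}\label{l:w1}
Let $\sigma\in\{\adm,\com,\stb\}$ and let $L\ge4$ be even. Then $\sigma$-\Rep,
$\sigma$-\Adj, and $\sigma$-\Cen\ are \W1-hard on $L$-spaced graphs.
\end{lemma}

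\begin{proof}
Let $(G,k)$ be an instance of \textsc{Multicolored Clique} with $k$ even. Choose
$m$ with $\binom k2\le m<\binom k2+L$ and $m\equiv k/2+1\pmod L$. Fix a list of
$m$ pairs of colors in which every pair occurs.

The AF has the following \emph{nodes}: $h_0,\dots,h_m$, the vertices of $G$, and
$(j,e)$ for each edge $e$ whose colors form the $j$-th pair. A \emph{thread} is a
path $p_0\to\dots\to p_L$ between two nodes, with new inner arguments. We add
\begin{itemize}
\item for each node $(j,uv)$, a thread from $h_{j-1}$ to $(j,uv)$, with the extra
attack $p_2\to p_1$;
\item for each node $(j,uv)$, threads from $(j,uv)$ to $h_j$, to $u$, and to $v$;
\item a shorter, final thread $p_0\to\dots\to p_{L-1}$ from $h_m$ to a new
argument $t$;
\item an argument $h'$ with $h'\leftrightarrow h_0$.
\end{itemize}
Nodes and arguments $p_i$ with even $i$ are \emph{even}. All other arguments,
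including $t$ and $h'$, are \emph{odd}. The set $E_0$ of even arguments is
stable. Let $c=L/2-1$ for $\adm$ and $c=L-1$ otherwise, and set
\[
b=(2Lm+L+1)+2mc+k .
\]
We show that $(F,E_0,t,b)$ is a yes-instance of $\sigma$-\Adj\ if and only if $G$
has a $k$-clique.

Let $E$ be a solution. If $E$ contains the last odd argument of a thread, then
by~($*$) it contains all odd arguments of that thread, and so it attacks the node
where the thread starts. Since $t\in E$, the node $h_m$ is attacked. A node other
than $h_0$ is attacked only by the last odd arguments of its incoming threads,
and $h_0$ only by $h'$. Going backwards, we find a path $\Pi$ through
\[
h',\ h_0,\ (1,e_1),\ h_1,\ \dots,\ (m,e_m),\ h_m,\ t
\]
whose odd arguments are in $E$ and whose even arguments are attacked by $E$. It
contributes $2Lm+L+1$ arguments to $E\sd E_0$.

Consider the $2m$ \emph{side threads}, which lead from the nodes $(j,e_j)$ to
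vertices of $G$. On each of them $p_0\notin E$, so $p_2,p_4,\dots,p_L\notin E$
by~($*$). If $E$ is complete, then also $p_1,p_3,\dots,p_{L-1}\in E$, because
$p_0$ is attacked. Thus each side thread has at least $c$ inner arguments in
$E\sd E_0$, and every endpoint of $e_1,\dots,e_m$ is in $E\sd E_0$. By the choice
of $b$ there are at most $k$ endpoints. As every pair of colors occurs in the
list, they form a $k$-clique.

Conversely, take the edges $e_j$ from a $k$-clique. Let $E$ arise from $E_0$ by
changing the membership of all arguments of $\Pi$ and of the side threads. The
odd arguments of $E$ have only changed even arguments as neighbors, so $E$ is
conflict-free. Each changed even argument is attacked by a changed predecessor.
An unchanged odd argument is attacked by its predecessor on its thread, which is
in $E$ unless it is some $h_{j-1}$. In that case the argument is attacked by
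$p_2\in E$. So $E$ is stable, and it is a solution for $\com$ and $\stb$. For
$\adm$, delete from $E$ the odd arguments of the side threads. They attack only
even arguments of the side threads other than the starting nodes, and these
attack nothing in the remaining set. The remaining set is therefore admissible,
and it has distance $b$ from $E_0$.

Finally, $2c\equiv-2\pmod L$, so $b+1\equiv2-2m+k\equiv0\pmod L$. Apply
Lemma~\ref{l:transfer} with $M=L(b+1)$. The attack $t\to c_0$ extends the final
thread to length $L$. The new cycles and the connecting path have lengths
divisible by $L$. Hence all resulting graphs are $L$-spaced.
\end{proof}

\begin{lemma}\label{l:w2}
For $\sigma\in\{\adm,\com,\stb\}$, the problems $\sigma$-\Rep, $\sigma$-\Adj, and
$\sigma$-\Cen\ are \W2-hard on bipartite graphs.
\end{lemma}

\begin{proof}
Let $(V,\mathcal H,k)$ be an instance of \textsc{Hitting Set}, let $t\notin V$,
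and put $b=2k+2$. Introduce arguments $x\leftrightarrow x'$ for each
$x\in V\cup\{t\}$. Each $C\in\mathcal H$ becomes an argument that is attacked by
$t'$ and by the elements of $C$, and that attacks $b+1$ private leaves. The AF is
bipartite, with $V$, $t'$, and the leaves on one side. The set $E_0$ of all
primed arguments and all leaves is stable.

If $Y$ is a hitting set of size at most $k$, replace $x'$ by $x$ for all
$x\in Y\cup\{t\}$. This gives a stable extension that solves $(F,E_0,t,b)$.
Conversely, a solution $E$ contains a leaf of every $C$, so it attacks $C$. Since
$t'\notin E$, the set $E\cap V$ is a hitting set, and $2+2|E\cap V|\le b$. The
constructions of Lemma~\ref{l:transfer} preserve bipartiteness.
\end{proof}

A complete extension must also leave every outside argument undefended. The next
two reductions exploit this requirement.

\begin{lemma}\label{l:w2com}
The problems $\com$-\Rep\ and $\com$-\Adj\ are \W2-hard on subgraphs of
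$1$-subdivided bicliques. The problem $\com$-\Cen\ is \W2-hard on graphs of girth
at least $8$.
\end{lemma}

\begin{proof}
Let $(V,\mathcal H,k)$ be an instance of \textsc{Hitting Set}. Again introduce
$x\leftrightarrow x'$ for each $x\in V\cup\{t\}$. For each $C\in\mathcal H$ add
$k+2$ arguments, the \emph{copies} of $C$. For each copy $z$ of $C$ and each
$x\in C\cup\{t\}$, add a new argument $a$ with $x\to a\to z$.

Every set $Y\subseteq V\cup\{t\}$ is admissible. It attacks no member of
$V\cup\{t\}$, so it defends no argument $x'$ or $a$. It defends $x$ only if
$x\in Y$, and it defends a copy of $C$ exactly if $C\cup\{t\}\subseteq Y$. Hence
$E_0=V$ is complete, and each hitting set $H$ of size at most $k$ gives the
solution $(V\setminus H)\cup\{t\}$ of $(F,E_0,t,k+1)$. Conversely, a solution $E$
omits some copy of each $C$ and so does not defend it. As $t\in E$, the set
$V\setminus E$ is a hitting set. Its size is at most $k$.

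The underlying graph is a $1$-subdivided bipartite graph with pendant paths at
its original vertices. Such a graph is a subgraph of a $1$-subdivided biclique.
The construction for \Rep\ in Lemma~\ref{l:transfer} preserves this form. The
construction for \Cen, with $M\ge8$, keeps the girth at least $8$.
\end{proof}

\noindent\emph{Restriction of Theorem~\ref{t:hard}(b).} For \Cen,
Lemma~\ref{l:w2com} treats one class with $\delta=1$, not all of them. The case
``$\delta(\C)=1$ and $\sigma=\com$'' of Theorem~\ref{t:hard}(b) must therefore be
narrowed: we assert and use it for \Rep\ and \Adj\ only. This is the exception
marked in Figure~\ref{fig}. Lemma~\ref{l:exception} shows that it cannot be
avoided unless $\W1=\W2$.

\begin{lemma}\label{l:w3}
The problems $\com$-\Rep, $\com$-\Adj, and $\com$-\Cen\ are \W3-hard on bipartite
graphs.
\end{lemma}

\begin{proof}
Start with $k\ge1$ and a conjunction of disjunctions of conjunctions of negated
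variables. We call the inner conjunctions \emph{terms} and the disjunctions
\emph{clauses}, and we may assume that none is empty. Take $k$ copies
$V_1,\dots,V_k$ of the set of variables. Replace each literal $\neg x$ by
$\neg x^1\wedge\dots\wedge\neg x^k$, and add the clauses $\neg x^i\vee\neg x^j$
for all $x$ and $i<j$. A \emph{transversal} consists of one variable from each
$V_i$. The old formula has a satisfying assignment of weight $k$ exactly if some
transversal, taken as the set of true variables, satisfies the new formula
$\Phi$.

For each variable $x$ of $\Phi$ introduce $x\leftrightarrow x'$. Each term is an
argument attacked by its variables, and each clause is an argument attacked by
its terms. Add $t$ and $d_1,\dots,d_k$, with $x\to d_i\to t$ for all $x\in V_i$.
The AF is bipartite, with the variables, the clauses, and $t$ on one side. Every
argument has an attacker, so $E_0=\emptyset$ is complete.

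The admissible sets of size at most $k+1$ that contain $t$ are exactly the sets
$T\cup\{t\}$ with $T$ a transversal. Such a set attacks no variable. So it
defends no term, no $d_i$, and no $x'$. It defends a variable only if that
variable is in $T$. It defends a clause exactly if every term of the clause has a
variable in $T$, that is, if $T$ falsifies the clause. Thus $T\cup\{t\}$ is
complete if and only if $T$ satisfies $\Phi$. This proves the claim for the
instance $(F,\emptyset,t,k+1)$ of \Adj, and Lemma~\ref{l:transfer} gives the
other two problems.
\end{proof}

\begin{lemma}\label{l:small}
The problems $\adm$-\Sm\ and $\stb$-\Sm\ are \W2-hard, and $\com$-\Sm\ is
\W3-hard.
\end{lemma}

\begin{proof}
If every edge of a graph is replaced by a mutual attack, the stable extensions
are the independent dominating sets. This well-known fact settles $\stb$.

For $\adm$, take an instance $(V,\mathcal H,k)$ of \textsc{Hitting Set}. Use the
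arguments $V\cup\mathcal H\cup\{t,g\}$, where $g$ and all $C\in\mathcal H$ attack
themselves. Add $x\to C\to t$ for $x\in C$, and $t\to g\to x$ for $x\in V$. The
nonempty admissible sets are the sets $H\cup\{t\}$ with $H$ a hitting set. Use
the bound $k+1$.

For $\com$, take the AF of Lemma~\ref{l:w3}. Let every $x'$ attack itself, and
add a self-attacking argument $g$ with $t\to g\to x$ for all variables $x$. No
admissible set attacks a variable, so none contains a term or some $d_i$. If it
contains a clause, it contains a variable, and if it contains a variable, it
contains $t$. So the nonempty admissible sets of size at most $k+1$ are the sets
$T\cup\{t\}$ with $T$ a transversal. As before, such a set is complete exactly if
$T$ satisfies $\Phi$.
\end{proof}

Lemma~\ref{l:w1} with $L=4(\delta(\C)+1)$ and Lemmas~\ref{l:w2}--\ref{l:small}
prove Theorem~\ref{t:hard}, with the restriction stated after
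Lemma~\ref{l:w2com}.

\bigskip\noindent
We turn to the two semantics with a maximality condition.

\begin{theorem}\label{t:prf}
Let $\sigma\in\{\prf,\sem\}$. Then $\sigma$-\Rep, $\sigma$-\Adj, and
$\sigma$-\Cen\ are $\EA$-hard on planar AFs of maximum degree $3$, with
self-attacks allowed. On unrestricted AFs, $\sigma$-\Sm\ is $\EA$-hard.
\end{theorem}

We feed the output of a circuit back to its inputs. This idea comes from the
coNP-hardness proofs in~\cite{DT,KOS}, and private self-attacking arguments are
used for the semi-stable semantics as in~\cite{KOS}. Hardness of acceptance
problems on planar AFs and on AFs of bounded degree is due to Dunne~\cite{Dunne}.

Let $\Gamma$ be a circuit with inputs $v_1,\dots,v_n$ and output gate $q_0$,
built from NOR gates of fan-in one or two. Let $M\ge0$. Suppose also that we have
a set of \emph{controls}, partitioned into nonempty groups, and that each control
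is assigned one input, which it \emph{forces}. We build an AF as follows.
\begin{itemize}
\item Inputs and gates are arguments, and wires are attacks. Append a path
$q_0\to q_1\to\dots\to q_{2(M+n)}$. We regard its arguments as further NOR gates.
\item For each input $v_i$ add $\bar v_i\leftrightarrow v_i$. Add an argument
$b_i$ that attacks $v_i$, $\bar v_i$, and itself, and that is attacked by
$q_{2(M+i)}$.
\item The controls are arguments. Distinct controls of one group attack each
other. A control that forces $v_i$ attacks $\bar v_i$. Each control also attacks
a private self-attacking argument, its \emph{marker}.
\end{itemize}
A \emph{selection} consists of one control from each group. Every selection is
admissible.

\begin{lemma}\label{l:circuit}
Let $\sigma\in\{\prf,\sem\}$. Every $\sigma$-extension is a selection or contains
more than $M$ gates. A selection $Z$ is a $\sigma$-extension if and only if
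$\Gamma$ accepts no assignment that makes all inputs forced by $Z$ true.
\end{lemma}

\begin{proof}
Let $E$ be an admissible set that contains an argument other than a control. If
$E$ contains a gate, then it attacks an attacker of that gate. So it contains an
earlier gate, or some $v_i$ or $\bar v_i$. By induction, $E$ contains some $v_i$
or $\bar v_i$ in any case. By~($*$) it contains $q_{2(M+i)},\dots,q_2,q_0$, which
are more than $M$ gates. On the other hand, a preferred extension that consists
of controls lies in a selection and so equals it. This proves the first
statement.

Suppose that the selection $Z$ is not preferred, and let $E\supsetneq Z$ be
admissible. Then $E$ contains an argument other than a control, so $q_0\in E$.
Make $v_i$ false if $\bar v_i\in E$, and true otherwise. All inputs forced by $Z$
are true. Inputs in $E$ are true, and inputs attacked by $E$ are false. The same
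follows for gates by induction: all predecessors of a gate in $E$ are attacked by
$E$, and a gate attacked by $E$ has a predecessor in $E$. So $\Gamma$ accepts the
assignment.

Conversely, let $\Gamma$ accept an assignment in which all inputs forced by $Z$
are true. Add to $Z$ all true inputs and gates, and $\bar v_i$ for every false
input $v_i$. This set is conflict-free. It attacks every $b_i$, every false input
or gate, every $\bar v_i$ with $v_i$ true, and every control outside $Z$. So it
is admissible, and $Z$ is not preferred.

Finally, let $Z$ be preferred and let $T$ be admissible with $Z^+\subseteq T^+$.
The markers force $Z\subseteq T$, so $T=Z$. Hence a selection is semi-stable
exactly if it is preferred.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:prf}]
Let $\psi$, $Y_1$, $Y_2$, and $k$ be an instance of the problem defining $\EA$.
We may assume $1\le k\le|Y_1|$.

For \Sm, let $\Gamma$ accept if fewer than $k$ variables of $Y_1$ are true, or if
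exactly $k$ are true and $\psi$ rejects. Take $M=k$ and $k$ groups, each with one
control for every variable of $Y_1$. By Lemma~\ref{l:circuit}, the
$\sigma$-extensions of size at most $k$ are the selections whose forced variables
form a witness.

For the other problems, let $P$ and $Q$ be disjoint sets of $k+1$ new variables
each, and let $Y=Y_1\cup P\cup Q$. The inputs of $\Gamma$ are the variables of
$Y_2$ and two inputs $y^+,y^-$ for each $y\in Y$. The circuit rejects if
$y^+=y^-$ for some $y$. Otherwise let $\alpha$ be the set of all $y$ with $y^+$
true. Then $\Gamma$ rejects exactly in the following cases:
\begin{itemize}
\item $\alpha=\emptyset$ or $\alpha=P\cup Q$;
\item $\alpha=P\cup\beta$ for a $k$-element set $\beta\subseteq Y_1$, and $\psi$
accepts $\beta$ together with the values of $Y_2$.
\end{itemize}
For each $y\in Y$ take a group $\{s_y^+,s_y^-\}$, where $s_y^\pm$ forces $y^\pm$.
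Let $M=4k+4$. For $\alpha\subseteq Y$, let $Z_\alpha$ select $s_y^+$ for
$y\in\alpha$ and $s_y^-$ for $y\notin\alpha$. Then
$\dist(Z_\alpha,Z_{\alpha'})=2|\alpha\sd\alpha'|$.

By Lemma~\ref{l:circuit}, the selections that are $\sigma$-extensions are
$Z_\emptyset$, $Z_{P\cup Q}$, and the sets $Z_{P\cup\beta}$ with $\beta$ a
witness. Every other $\sigma$-extension has distance more than $M$ from all
selections. Fix $p\in P$ and consider the instances
\[
(F,Z_P,2k),\qquad (F,Z_\emptyset,s_p^+,4k+2),\qquad (F,Z_\emptyset,Z_{P\cup Q})
\]
of \Rep, \Adj, and \Cen. In each of them, the solutions are exactly the sets
$Z_{P\cup\beta}$ with $\beta$ a witness.

It remains to make $F$ planar of maximum degree $3$. Draw $\Gamma$ with upward
wires, the output on top, and the inputs on a horizontal line, with $y^+$ next to
$y^-$. Replace each crossing by the planar crossover made of three exclusive-or
gates~\cite{Gold}. Exclusive-or has a planar NOR circuit: with
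$w=\mathrm{NOR}(u,v)$, it is the negation of
$\mathrm{NOR}(\mathrm{NOR}(u,w),\mathrm{NOR}(w,v))$. Realize fan-out by binary
trees of double negations. Now each input meets at most one wire, each gate at
most three, and the output gate at most two. All this takes polynomial time.

Number the inputs from left to right. Lead the path $q_0,q_1,\dots$ around the
left side of the circuit and then underneath the inputs. Draw each triangle
$v_i,\bar v_i,b_i$ between $v_i$ and this path. Let the barred arguments of $y^+$
and $y^-$ face each other, and put $s_y^+$, $s_y^-$, and their markers between
them. This drawing has no crossing, and every argument has at most three
neighbors.
\end{proof}

\section{Membership Results}

We now prove the matching upper bounds.

\begin{theorem}\label{t:member}
The problems $\sigma$-\Sm, $\sigma$-\Rep, $\sigma$-\Adj, and $\sigma$-\Cen\ are
in \W2 for $\sigma\in\{\adm,\stb\}$, in \W3 for $\sigma=\com$, and in $\EA$ for
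$\sigma\in\{\prf,\sem\}$. On a subgraph-closed class $\C$ they are
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item in \W2 if $\sigma=\com$ and $\delta(\C)\ge1$;
\item in \W1 if $\sigma\in\{\adm,\stb\}$ and $\delta(\C)\ge1$;
\item in \W1 if $\sigma=\com$ and $\delta(\C)\ge2$.
\end{enumerate}
\end{theorem}

All four problems have the following form. Given $S,D\subseteq X$, we seek a set
$K$ with $|K|\le k$ such that $E=S\sd K$ is a $\sigma$-extension and the numbers
$|K|$ and $|K\cap D|$ satisfy a \emph{side condition}.
\begin{itemize}
\item For \Rep, take $D=S$ and exclude $|K|=|K\cap D|=|S|$. \Sm\ is the case
$S=\emptyset$.
\item For \Adj, take $S=E_0$ and $D=\{t\}$, and require $|K\cap D|=1$.
\item For \Cen, take $S=E_1$ and $D=E_1\sd E_2$, and require $|K|<k$ and
$|K|<2|K\cap D|$.
\end{itemize}
We keep this notation from now on and assume $k\ge1$. Put $P(a)=N(a)\cap S$ and
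$Q(a)=N(a)\setminus S$. Let $U$ be the set of arguments not attacked by $E$. Then
\begin{equation}\label{e:U}
a\in U\iff P(a)\subseteq K\ \text{ and }\ Q(a)\cap K=\emptyset .
\end{equation}

\begin{lemma}\label{l:general}
The bounds of Theorem~\ref{t:member} for unrestricted AFs hold.
\end{lemma}

\begin{proof}
For $\prf$ and $\sem$, let $Y_1$ have one variable per argument, describing $K$,
and $k$ dummy variables. Let $Y_2$ describe a set $T\subseteq X$. A circuit of
polynomial size checks the side condition, checks that $E$ is admissible, and
checks that $T$ is not an admissible set with $E\subsetneq T$ (respectively,
$E^+\subsetneq T^+$).

For the other semantics, test $K=\emptyset$ directly. Otherwise write
$K=\{x_1,\dots,x_k\}$, with repetitions allowed. Expand $F$ by unary relations
for $S$, for $D$, and for the sets $\{a:|P(a)|=i\}$ with $0\le i\le k$. The
statement that exactly $i$ distinct elements among $x_1,\dots,x_k$ have a
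quantifier-free property is itself quantifier-free. So there are quantifier-free
formulas, of length bounded in terms of $k$, for the side condition and for
$a\in E$. The same holds for $P(a)\subseteq K$, which means
$|P(a)\cap K|=|P(a)|$, and by~\eqref{e:U} for $a\in U$. Now $E$ is stable exactly
if $\forall a\,(a\in E\leftrightarrow a\in U)$. It is admissible exactly if
\begin{equation}\label{e:adm}
\forall z\,\forall a\,\bigl((z\in E\wedge Aaz)\rightarrow(a\notin E\wedge a\notin U)\bigr),
\end{equation}
and it is complete exactly if, in addition,
\begin{equation}\label{e:com}
\forall z\,\exists a\,\bigl(z\in E\vee(Aaz\wedge a\in U)\bigr).
\end{equation}
Prefixing $\exists x_1\dots\exists x_k$ gives $\Sigma_{2,2}$-sentences for $\adm$
and $\stb$, and a $\Sigma_{3,2}$-sentence for $\com$. Apply
Proposition~\ref{p:fo}.
\end{proof}

If $\delta(\C)\ge1$, there is a constant $s\ge2$ such that no graph in $\C$ has a
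subgraph $K_{s,s}$. We fix such an $s$. The next lemma removes the inner
quantifier of~\eqref{e:com}. Its claim is a variant of the reduction rules of
Philip, Raman, and Sikdar~\cite{PRS}.

\begin{lemma}\label{l:core}
On $K_{s,s}$-free graphs, the four problems for $\com$ are in \W2.
\end{lemma}

\begin{proof}
Let $\mu=2s(2k)^s$. We say that $K$ \emph{hits} $a$ if $K\cap Q(a)\ne\emptyset$.

\begin{claim}
For each $H\subseteq X$ we can compute in polynomial time a set $H'\subseteq H$
with $|H'|<\mu$ such that every set of size at most $k$ that hits all of $H'$
hits all of $H$.
\end{claim}

It suffices to find one dispensable member when $|H|\ge\mu$, and to repeat. Put
$H_0=H$. Suppose that distinct $y_1,\dots,y_i$ have been chosen, and let $H_i$
consist of the $a\in H$ with $y_1,\dots,y_i\in Q(a)$. If some further argument
lies in $Q(a)$ for at least $|H_i|/(2k)$ members $a$ of $H_i$, choose it as
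$y_{i+1}$. Fewer than $2s$ arguments are attacked by all of $s$ given arguments.
So the process stops at some $i<s$, and then $|H_i|\ge2$. A set of size at most
$k$ that avoids $y_1,\dots,y_i$ hits fewer than $|H_i|/2\le|H_i|-1$ members of
$H_i$. Hence a set of size at most $k$ that hits all but one member of $H_i$
contains some $y_j$, and so it hits all of them. Any one member of $H_i$ can thus
be deleted. This proves the claim.

For $z,p\in X$, apply the claim to $\{a\in N(z):P(a)=P(p)\}$, and list the result
as $H'(z,p)$. By~\eqref{e:U}, $E$ fails to defend $z$ exactly if there is a $p$
with $P(p)\subseteq K$ such that $K$ does not hit all of $H'(z,p)$. This
condition depends on $p$ only through $P(p)$. So $2^k$ arguments $p$ suffice for
all $z$ together.

For $j<\mu$, let the relation $R_jzp$ say that $H'(z,p)$ has a $j$-th member. Let
$Q_jzpx$ say that this member $a$ exists and $x\in Q(a)$. Then~\eqref{e:com} is
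equivalent to
\[
\exists p_1\dots\exists p_{2^k}\,\forall z\,\Bigl(z\in E\vee
\bigvee_{i\le2^k}\bigvee_{j<\mu}\bigl(P(p_i)\subseteq K\wedge R_jzp_i\wedge
\bigwedge_{l\le k}\neg Q_jzp_ix_l\bigr)\Bigr).
\]
Together with~\eqref{e:adm} this gives a $\Sigma_{2,2}$-sentence, and
Proposition~\ref{p:fo} applies.
\end{proof}

For membership in \W1 we must also remove the universal quantifiers. We do so by
counting. Call a value \emph{quick} if it can be computed from $K$ in a number of
steps bounded by a computable function of $k$, with the help of tables that are
prepared in polynomial time before $K$ is known. Our tables are indexed by tuples
of arguments of constant length and are stored as nested arrays. In signed sums,
we add up the positive and the negative terms separately. The side condition is
quick. By Proposition~\ref{p:ram}, it is therefore enough to test quickly whether
$E$ is a $\sigma$-extension: the machine builds the tables, guesses $K$, and runs
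the test.

We use three tools. Below, $[\,\cdot\,]$ is $1$ if the enclosed statement holds
and $0$ otherwise.

\emph{Closure.} For $W\subseteq X$ let $\cl(W)=W\cup\{a:|N(a)\cap W|\ge s\}$. For
each $s$-element set $T$, fewer than $s$ arguments outside $T$ are attacked by
every member of $T$, and we tabulate them. So if $W$ can be listed quickly, then
so can $\cl(W)$.

\emph{Inclusion--exclusion.} If $J,Y\subseteq\Omega$ and $|J|<r$, then
\begin{equation}\label{e:ie}
[J=Y]=\sum_{Y\subseteq Y'\subseteq\Omega,\ |Y'|<r}(-1)^{|Y'\setminus Y|}\,[Y'\subseteq J].
\end{equation}

\emph{Summation.} Suppose that $f(a)$ is quick for each given argument $a$.
Suppose further that $f(a)=\sum_\tau\pm\chi(a,\tau)$ for all $a$ outside a
quickly listed set $Z$. Here $\chi$ is a table that does not depend on $K$, and
the list of indices $\tau$ with their signs is quick and does not depend on $a$.
Then $\sum_{a\in X}f(a)$ is quick. Indeed, we tabulate
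$\sum_{a\in X}\chi(a,\tau)$ for every possible $\tau$, form the signed sum of
these entries, and correct the contribution of each $a\in Z$ individually.

\begin{lemma}\label{l:count1}
On $K_{s,s}$-free graphs, we can test quickly whether $E$ defends a given
argument, whether $E$ is admissible, and whether $E$ is stable.
\end{lemma}

\begin{proof}
Let $\varepsilon(x)=-1$ for $x\in S$ and $\varepsilon(x)=1$ otherwise. Every
function $g$ on $X$ satisfies
\begin{equation}\label{e:shift}
\sum_{x\in E}g(x)=\sum_{x\in S}g(x)+\sum_{x\in K}\varepsilon(x)g(x).
\end{equation}
So $|E|$ is quick, and for a given $a$ so are $|N(a)\cap E|$ and $[a\in U]$.

Let $w\colon X\to\{0,\dots,|X|\}$ be known in advance. We show that
$w(U)=\sum_{a\in U}w(a)$ is quick. For $a\notin\cl(K)$, the set $J=N(a)\cap K$
has fewer than $s$ elements, and $a\in U$ exactly if $S\sd J$ does not attack
$a$. By~\eqref{e:ie},
\[
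w(a)[a\in U]=\sum_{Y\subseteq Y'\subseteq K,\ |Y'|<s}(-1)^{|Y'\setminus Y|}\,
w(a)\,[\,Y'\subseteq N(a)\text{ and }S\sd Y\text{ does not attack }a\,].
\]
Summation applies, with $Z=\cl(K)$ and $\tau=(Y,Y')$.

We prepare the tables for the constant function $1$, for the indicator functions
of $S$ and of all sets $N(z)$, and for $w(a)=|\{z\in S:a\to z\}|$. Then $|U|$,
$|U\cap S|$, each $|U\cap N(z)|$, and $\sum_{z\in S}|U\cap N(z)|$ are quick.
By~\eqref{e:shift}, so are $|U\cap E|$ and $\sum_{z\in E}|U\cap N(z)|$.

Now $E$ defends $z$ exactly if $|U\cap N(z)|=0$, and $E$ is conflict-free exactly
if $|U\cap E|=|E|$. A conflict-free $E$ is admissible exactly if
$\sum_{z\in E}|U\cap N(z)|=0$, and it is stable exactly if $|U|=|E|$.
\end{proof}

If $\delta(\C)\ge2$, we can enlarge $s$ so that the $1$-subdivision of $K_{s,s}$
is excluded as well. This lets us count the defended arguments, although defense
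depends on paths of length two.

\begin{lemma}\label{l:count2}
If the underlying graph contains neither $K_{s,s}$ nor its $1$-subdivision as a
subgraph, we can test quickly whether $E$ is complete.
\end{lemma}

\begin{proof}
An admissible set $E$ is complete exactly if it defends $|E|$ arguments. By
Lemma~\ref{l:count1}, it suffices to show that the number of defended arguments
is quick.

Let $T$ be a set of $s$ arguments. A \emph{$T$-spider} is a set of $s+1$ distinct
arguments $z$ and $a_y$ ($y\in T$), all outside $T$, with $y\to a_y\to z$ for
every $y\in T$. Together with $T$, any $s$ disjoint $T$-spiders would form a
$1$-subdivided $K_{s,s}$. So the union $R(T)$ of a maximal family of disjoint
$T$-spiders has fewer than $s^2$ elements, and it meets every $T$-spider. We
compute all sets $R(T)$ greedily in advance. Then the set
\[
W=\cl(K)\cup\bigcup_{T\subseteq K,\ |T|=s}R(T)
\]
and its closure can be listed quickly. For $z\notin\cl(W)$, let
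$B_z=N(z)\cap W$. Let $Y_z$ consist of the elements of $K$ that attack some
member of $N(z)\setminus B_z$. By the definition of the closure, $|B_z|<s$.

\begin{claim}
For every $z\notin\cl(W)$ we have $|Y_z|<s^2$.
\end{claim}

Suppose otherwise. For $i=1,\dots,s$, choose $y_i\in Y_z$ that attacks none of
$z,a_1,\dots,a_{i-1}$, and then choose $a_i\in N(z)\setminus B_z$ attacked by
$y_i$. This is possible: $z$ and the $a_j$ lie outside $W\supseteq\cl(K)$, so
each has at most $s-1$ attackers in $K$, and at most $s(s-1)$ candidates are
excluded. The $y_i$ are distinct, and so are $z,a_1,\dots,a_s$. For
$T=\{y_1,\dots,y_s\}$ we have found a $T$-spider disjoint from $W$. This
contradicts $R(T)\subseteq W$ and proves the claim.

For $a\in N(z)\setminus B_z$ we have $N(a)\cap K=N(a)\cap Y_z$. Hence $E$ defends
$z$ exactly if $B_z\cap U=\emptyset$ and $S\sd Y_z$ attacks every member of
$N(z)\setminus B_z$.

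For $z\in X$, sets $B\subseteq B'$ of size less than $s$, and sets
$Y\subseteq Y'$ of size less than $s^2$, let $\chi(z,B,B',Y,Y')$ be $1$ if the
following three conditions hold, and $0$ otherwise:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $B'\subseteq N(z)$;
\item every element of $Y'$ attacks some member of $N(z)\setminus B$;
\item $S\sd Y$ attacks every member of $N(z)\setminus B$.
\end{enumerate}
This table has polynomial size and does not depend on $K$. For $z\notin\cl(W)$ we
have
\[
[\,E\text{ defends }z\,]=
\sum_{\substack{B\subseteq B'\subseteq W\\ |B'|<s,\ B\cap U=\emptyset}}\ \
\sum_{\substack{Y\subseteq Y'\subseteq K\\ |Y'|<s^2}}
(-1)^{|B'\setminus B|+|Y'\setminus Y|}\,\chi(z,B,B',Y,Y').
\]
To see this, sum first over $B'$. Only (i) involves $B'$, so by~\eqref{e:ie} only
$B=B_z$ survives. Then sum over $Y'$. Only (ii) involves $Y'$, so by~\eqref{e:ie}
and the claim only $Y=Y_z$ survives. What remains is the criterion for defense
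found above.

The index set of the double sum can be listed quickly, and defense of a given
argument is quick by Lemma~\ref{l:count1}. Summation with $Z=\cl(W)$ finishes the
proof.
\end{proof}

Lemmas~\ref{l:general}--\ref{l:count2} prove Theorem~\ref{t:member}. It remains
to explain the marked entry of Figure~\ref{fig}. Both classes in the next lemma
have $\delta=1$.

\begin{lemma}\label{l:exception}
The problem $\com$-\Cen\ is \W2-complete on graphs of girth at least $8$, and
\W1-complete on subgraphs of $1$-subdivided graphs.
\end{lemma}

\begin{proof}
By Lemmas~\ref{l:w1}, \ref{l:w2com}, and~\ref{l:core}, only membership in \W1 for
the second class is left. Its graphs are $K_{2,2}$-free. Component by component,
we find a bipartition $(V,W)$ in which all vertices of $W$ have degree at most
$2$. An admissible set neither contains nor defends a self-attacking argument.
Whether it defends any other argument $x$ depends only on its part on the side of
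$x$.

We first show that if $E$ and $E'$ are complete, then so is
$E^*=E\setminus(V\setminus E')$. Let $x\in E^*\cap V$. An attacker of $x$ that is
not attacked by $x$ has only one other neighbor. This neighbor must attack it and
must lie in both $E$ and $E'$. So $E^*$ defends $x$. An argument of $V$ defended
by $E^*$ is defended by $E$ and $E'$, so it lies in $E^*$. On $W$, the sets $E^*$
and $E$ contain and defend the same arguments. Thus $E^*$ is complete.

If $E_1\cap V$ and $E_2\cap V$ are incomparable, then
$E_1\setminus(V\setminus E_2)$ differs from $E_1$ on a nonempty proper subset of
$E_1\sd E_2$, so it is a center. Otherwise we may assume
$E_2\cap V\subseteq E_1$. If $E$ is a center, then so is
$E\setminus(V\setminus E_1)$, since only arguments outside $E_1\cup E_2$ are
deleted. So it suffices to guess sets $K$ with $K\cap V\subseteq E_1$.

By Lemma~\ref{l:count1} we can check that $E=E_1\sd K$ is admissible. An argument
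of $V\setminus E$ defended by $E$ is also defended by $E_1$, so it belongs to
$K$. We test these candidates one by one. Finally, let $u_a=[a\notin U]$ for
$a\in V$. The number of defended arguments in $W$ is
$\sum_z\prod_{a\in N(z)}u_a$, where $z$ ranges over the arguments of $W$ without
a self-attack. This is a polynomial of degree at most $2$ in $u$. The vector $u$
differs from the corresponding vector for $E_1$ only at the at most $2k$
neighbors of $K\cap W$. We tabulate the coefficients of the polynomial expanded
around the latter vector. Its value is then quick, and we compare it with
$|E\cap W|$.
\end{proof}

\section{Tractability Results}

Known meta-theorems cover the remaining classes, and we obtain the full
classification.

\begin{theorem}\label{t:main}
Consider $\sigma$-\Rep, $\sigma$-\Adj, and $\sigma$-\Cen\ on a graph class $\C$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
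\item If $\sigma\in\{\adm,\com,\stb\}$ and $\C$ is closed under subgraphs, their
complexity is as stated in Figure~\ref{fig} and its caption.
\item If $\sigma\in\{\prf,\sem\}$ and $\C$ is closed under topological minors,
they are fixed-parameter tractable if $\C$ has bounded treewidth, and
$\EA$-complete otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For finite $\delta$, the lower bounds are Lemmas~\ref{l:w1}--\ref{l:w3} and
the upper bounds are Theorem~\ref{t:member}. Lemma~\ref{l:exception} covers the
marked entry for \Cen. For $\delta=\infty$ we use the result of~\cite{GKS}: on
structures whose Gaifman graphs form a nowhere dense class, each first-order
sentence can be evaluated in time $O(n^{1+\epsilon})$, and this is uniform in the
sentence if the class is effectively nowhere dense. We apply it to the sentences
of Lemma~\ref{l:general}.

(b) The problems are defined by monadic second-order sentences of length bounded
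in terms of $k$. Courcelle's theorem~\cite{Courcelle} makes them fixed-parameter
tractable on classes of bounded treewidth. If the treewidth is unbounded, every
planar graph is a minor of a member of $\C$~\cite{RS}. A minor of maximum degree
$3$ is a topological minor, so $\C$ contains all planar graphs of maximum
degree~$3$. Apply Theorems~\ref{t:prf} and~\ref{t:member}.
\end{proof}

The direction of the attacks gives a further tractable case. The
\emph{in-degree} of an AF is the maximum of $|N(x)|$. Every $1$-subdivided graph
underlies an AF of in-degree at most $2$, so these AFs do not form a monadically
dependent class. We use a bounded search tree, as in local search for
satisfiability with short clauses~\cite{Szeider}.

\begin{theorem}\label{t:indegree}
Let $\sigma\in\{\adm,\com,\stb\}$ and $d\ge1$. On AFs with $n$ arguments and
in-degree at most $d$, the problems $\sigma$-\Sm, $\sigma$-\Rep, and
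$\sigma$-\Adj\ can be solved in time $(d+1)^kn^{O(1)}$, and $\sigma$-\Cen\ in
time $2^k(d+1)^{k/2}n^{O(1)}$.
\end{theorem}

\begin{proof}
Suppose that $Y$ is not a $\sigma$-extension. We find a set $B$ of at most $d+1$
arguments such that no $\sigma$-extension agrees with $Y$ on all of $B$. One of
the following cases applies.
\begin{itemize}
\item There are $x,y\in Y$ with $x\to y$. Take $B=\{x,y\}$.
\item We have $\sigma=\stb$ and some $a\notin Y^+$. Take $B=\{a\}\cup N(a)$.
\item Some $x\in Y$ has an attacker $a$ that $Y$ does not attack. Take
$B=\{x\}\cup N(a)$.
\item We have $\sigma=\com$, and $Y$ defends some $z\notin Y$. Let $B$ consist of
$z$ and one element of $Y\cap N(a)$ for each $a\in N(z)$.
\end{itemize}
Suppose that some arguments are frozen, meaning that their membership may not
change. We branch on an unfrozen argument of $B$, change its membership, and
freeze it. In time $(d+1)^bn^{O(1)}$ this decides whether at most $b$ changes
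lead to a $\sigma$-extension.

For \Adj, first change and freeze $t$. For \Rep\ and \Sm, try each argument as a
member of $E$, add it if necessary, and freeze it. These initial changes count
against $k$. For \Cen, try all $2^k$ choices of $K\cap D$, apply them to $E_1$,
and freeze $D$. If $|K\cap D|=j$, the side condition says that fewer than
$\min(j,k-j)\le k/2$ further changes are made.
\end{proof}

\section{Concluding Remarks}

On unrestricted frameworks, the common \W1 lower bound of~\cite{KOS} splits into
three exact answers: \W2 for the admissible and stable semantics, \W3 for the
complete semantics, and $\EA$ for the preferred and semi-stable semantics. For
the first three semantics, nowhere denseness is the limit of tractability among
subgraph-closed classes of underlying graphs, unless $\textup{FPT}=\W1$.

Two questions remain open. We have not characterized the classes with $\delta=1$
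on which $\com$-\Cen\ is \W2-hard. Also, Theorem~\ref{t:indegree} shows that
classes of directed graphs can be tractable for reasons that the underlying graph
does not reveal. A classification of the classes of AFs closed under deleting
arguments and attacks would have to include both bounded in-degree and nowhere
denseness.

\end{document}
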